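# Private Historical Bests Stop Decentralized Swarm Learning at the First Gradient Conflict

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed swarm learning pulls each device toward the best model it has visited. Without a server, a device must judge "best" on its own data. We ask what the swarm then computes, and answer for non-convex losses and small step size $\alpha$. After start-up, the swarm follows the gradient flow of the global loss until the first moment at which one device's score stops improving, and it stays there forever. The approximation error is $O(\alpha)$, uniformly in time. The stopping point depends on neither the swarm coefficients nor the softmax temperature. For $K$ equally weighted devices with mean-square gradient dissimilarity $\sigma^2$, the squared gradient there is at most $(K-1)\sigma^2$, and this value is attained. The proof shows that any rule for refreshing the memories changes only the speed at which the flow is traversed. In particular, giving memories a finite lifetime removes the stop.

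**Index Terms**—Distributed swarm learning, decentralized optimization, historical best, data heterogeneity, gradient conflict, early stopping.

## I. Introduction

Distributed swarm learning (DSL) combines gradient descent on edge devices with particle swarm optimization (PSO) [1], [2]. One of its terms attracts each device to its historical best model. In PSO all particles share an objective, and the DSL scheme of [2] imitates this by distributing a common scoring set.

Yao et al. [3] remove both the server and the common scoring set. In their consensus-based decentralized DSL (CD-DSL), each device uses its own loss to weight its neighbors and to choose its local best. The memory term is thus no longer tied to the global objective. *Where does a swarm go when every device remembers the model that was best for itself?*

Existing analyses do not locate this point. The bound in [2] assumes control of the angles between velocities and gradients along the run. The analysis in [3] assumes that the swarm terms are $O(\alpha)$, and leaves an $O(\sigma^2)$ term in the gradient bound. Results on consensus-based optimization with memory [4]–[6], and on PSO stagnation [7], concern one shared objective. FedCBO [8] uses private losses in its weights but has no historical best. Conflicting gradients are familiar from multi-task learning [9], where they are detected explicitly. Here a conflict halts an algorithm that never compares gradients.

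Our contributions are as follows.

1. We show that each device holds a veto: under arbitrary bounded gradient noise, its score never rises more than $O(\alpha)$ above its best past value.
2. We prove that under every refresh rule the swarm follows one and the same gradient flow, up to a change of time.
3. For the historical-best rule we determine the trajectory for all time. It is the flow stopped at the first gradient conflict.
4. We derive the exact worst-case heterogeneity floor on every admissible network.

*Notations:* $[K]=\{1,\dots,K\}$. For an array $X$ of vectors, $\operatorname{osc}X$ is the diameter of its entries and $\|X\|_\infty$ is their largest norm. Constants in $C$ and $O(\cdot)$ may change from line to line. They never depend on the step size, noise level, time or refresh sequence.

## II. Swarm Learning with Private Memory

### A. Problem Formulation

Let $Q=(q_{ij})$ be an irreducible row-stochastic matrix with positive diagonal on $K\ge2$ devices. In [3], row $i$ is uniform on the closed neighborhood of $i$. Let $\pi$ be the stationary distribution, and write $\bar a=\sum_i\pi_ia_i$.

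Device $i$ has a training loss $f_i$ and a score $h_i$ on $\mathbb R^N$. The score may be $f_i$ or a validation loss. The global objective is $F=\sum_i\pi_if_i$, which is the plain average when $Q$ is doubly stochastic. Let $x(s)$, $s\in\mathbb R$, solve
$$x'=-\nabla F(x),\qquad x(0)=x_0 .$$

### B. Algorithm

Device $i$ holds a model $w_{i,t}$ and a memory $m_{i,t}$, with $w_{i,-1}=w_{i,0}=m_{i,0}=x_0$. For a temperature $\tau\in(0,\infty]$ it computes
$$p^t_{ij}=\frac{q_{ij}e^{-h_i(w_{j,t})/\tau}}{\sum_kq_{ik}e^{-h_i(w_{k,t})/\tau}},\tag{1}$$
$$\begin{aligned}w_{i,t+1}={}&(1+c_2)\sum_jp^t_{ij}w_{j,t}-c_2w_{i,t}+c_0(w_{i,t}-w_{i,t-1})\\&+c_1(m_{i,t}-w_{i,t})-\alpha\big(\nabla f_i(w_{i,t})+\xi_{i,t}\big).\end{aligned}\tag{2}$$
The devices in a set $R_{t+1}$ then *refresh*: $m_{i,t+1}=w_{i,t+1}$ for $i\in R_{t+1}$, and the other memories are kept. The *historical-best rule* is
$$R_{t+1}=\{i:\ h_i(w_{i,t+1})<h_i(m_{i,t})\}.\tag{3}$$

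This is CD-DSL with constant coefficients and one local step per round. Its push-sum variables remain equal to one, because each receiver normalizes its weights. Rule (3) is the historical best of [1], [2], and is what the text of [3] describes. The displayed formula (7) of [3] compares only two consecutive iterates, and our theorems do not concern that variant.

**Assumption 1.** The gradients of all $f_i$ and $h_i$ are bounded by $G$ and are $G$-Lipschitz. The errors $\xi_{i,t}$ are arbitrary subject to $\|\xi_{i,t}\|\le\eta\le G$. We put $\varepsilon=\alpha+\eta$.

**Assumption 2.** We have $c_0,c_2\ge0$ and $c_1>0$. With $L=(1+c_2)(I-Q)$, one of the following holds.

- **(U)** Undirected case: $\pi_iq_{ij}=\pi_jq_{ji}$ and $\lambda_{\max}(L)+c_1+2c_0<2$.
- **(D)** Directed case: $c_0=0$ and $\max_iL_{ii}+c_1<1$.

For instance, (U) allows $c_0=0.05$ and $c_1=c_2=0.15$ on every undirected network with $\lambda_{\min}(Q)\ge-1/2$. We call a constant *structural* if it depends only on $Q,c_0,c_1,c_2$.

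### C. The Memory Clock

Fix any sequence $(R_t)$. For an input $u_t$, consider the linear system with state $X_t=(a_t,a_{t-1},b_t)$ given by
$$a_{t+1}=a_t-La_t+c_0(a_t-a_{t-1})+c_1(b_t-a_t)+u_t,\tag{4}$$
where $b_{i,t+1}=a_{i,t+1}$ for $i\in R_{t+1}$ and $b_{i,t+1}=b_{i,t}$ otherwise. The algorithm's state $W_t=(w_t,w_{t-1},m_t)$ solves (4) with
$$u_{i,t}=-\alpha\big(\nabla f_i(w_{i,t})+\xi_{i,t}\big)+(1+c_2)\sum_j(p^t_{ij}-q_{ij})w_{j,t}.\tag{5}$$

The *clock* $\Theta_t=(\theta_t,\theta_{t-1},\mu_t)$ is the scalar solution with $\Theta_0=0$ and $u_t\equiv\mathbf 1$. Put
$$s_t=\alpha\bar\theta_t,\qquad \nu=1/(1-c_0).$$

A nonempty block of consecutive rounds is a *$U$-sweep* if the union of its refresh sets is $U$. Let $t_0=0$, and let $t_{k+1}\le\infty$ be the first time at which $(t_k,t_{k+1}]$ is a $[K]$-sweep. Let $n(t)=\max\{k:t_k\le t\}$.

Some memory is constant on $[t_k,t_{k+1})$, and consecutive states share a block. Hence, for every solution and all $r\le t$, each entry of $X_t$ is within
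$$3\big(n(t)-n(r)+1\big)\max_{r\le r'\le t}\operatorname{osc}X_{r'}\tag{6}$$
of each entry of $X_r$.

## III. Theoretical Analysis

Assumptions 1 and 2 are in force throughout. A memory may stay frozen for arbitrarily long, so we first need stability without any bound on refresh delays. The next lemma inducts on the number of devices that refresh, an idea from the theory of unrestricted products of contractions [10], [11].

**Lemma 1 (Stability under arbitrary refreshes).** There are structural constants $B,\delta,\ell_0>0$ and $\rho\in(0,1)$ such that the following hold for every sequence $(R_t)$.

(a) Every solution of (4) satisfies
$$\operatorname{osc}X_t\le B\rho^{n(t)}\operatorname{osc}X_0+B\max_{r<t}\|u_r\|_\infty .$$
In particular, $\operatorname{osc}\Theta_t\le B$.

(b) For $r\le t$, we have $\bar\theta_t-\bar\theta_r\ge\delta\,(n(t)-n(r))-B$.

(c) Suppose that, for $t'\le t<t''$, every device with $\theta_{i,t+1}-\mu_{i,t}\ge\ell_0$ belongs to $R_{t+1}$. Then $|\bar\theta_t-\bar\theta_{t'}-\nu(t-t')|\le B$ for $t'\le t\le t''$.

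*Proof.* Projecting onto unit vectors reduces (a) to scalar entries. In this proof $C$ is structural, norms and inner products on each block are those of $\ell^2(\pi)$, and $v_t=a_t-a_{t-1}$.

Let $V_U$ be the space of states with $b_j=0$ for all $j\notin U$. It is invariant under rounds with $R_t\subseteq U$, whatever the input. We first prove the following contraction. If the input is zero, $X_r\in V_U$, and $(r,t]$ has all refresh sets in $U$ and contains $k$ disjoint $U$-sweeps, then
$$\operatorname{osc}X_t\le C\rho^k\operatorname{osc}X_r.\tag{7}$$

*Step 1: Contraction in case (U).* Put $\beta=1-(\lambda_{\max}(L)+c_1)/2>c_0$ and
$$E(X)=\langle a,La\rangle+c_1\|a-b\|^2+\beta\|a-a^-\|^2,\qquad X=(a,a^-,b).$$
The seminorm $E^{1/2}$ vanishes exactly on constant states, so it is equivalent to $\operatorname{osc}$.

By (4), $La_t+c_1(a_t-b_t)=c_0v_t+u_t-v_{t+1}$. Expanding the quadratic and using $2\langle v_t,v_{t+1}\rangle\le\|v_t\|^2+\|v_{t+1}\|^2$ gives
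$$E(a_{t+1},a_t,b_t)\le E(X_t)-(\beta-c_0)\big(\|v_t\|^2+\|v_{t+1}\|^2\big)+2\langle u_t,v_{t+1}\rangle.\tag{8}$$
Refreshing lowers $E$ by a further $c_1\|b_{t+1}-b_t\|^2$. With $\gamma=\min(\beta-c_0,c_1)$, therefore,
$$E(X_{t+1})+\gamma\|X_{t+1}-X_t\|^2\le E(X_t)+2\langle u_t,v_{t+1}\rangle.\tag{9}$$

For a constant input $u\mathbf 1$ with $u\in\{0,1\}$, define
$$\operatorname{res}_U(X)=\|a-a^-\|+\|La+c_1(a-b)-u\mathbf 1\|+\sum_{i\in U}|a_i-b_i|.$$
Its zeros are fixed by all rounds with $R_t\subseteq U$. If some $j\notin U$, a zero exists: let $a-b$ equal $u/(c_1\pi_j)$ at $j$ and $0$ elsewhere, and solve for $a$. By linear algebra, every $X$ is then within $C\operatorname{res}_U(X)$ of a zero.

Let $(r,t]$ be a $U$-sweep and put $D=\sum_{r\le r'<t}\|X_{r'+1}-X_{r'}\|^2$. We claim that
$$\operatorname{res}_U(X_r)\le C\sqrt D.\tag{10}$$
To start, $\operatorname{res}_\emptyset(X_r)=\|v_r\|+\|c_0v_r-v_{r+1}\|\le C\sqrt D$.

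Now let $U'$ be the set of devices that refresh in $(r,r']$, and suppose $\operatorname{res}_{U'}(X_r)\le C\sqrt D$. Let $i\notin U'$ refresh in round $r'+1\le t$. Choose a zero $X^*$ of $\operatorname{res}_{U'}$ within $C\sqrt D$ of $X_r$. On $[r,r']$ the difference $X-X^*$ solves (4) with zero input. So (9) gives $E(X_{r'}-X^*)\le CD$, and hence $E(X_{r'}-X_r)\le CD$. Also
$$a_{i,r'}-b_{i,r'}=(b_{i,r'+1}-b_{i,r'})-v_{i,r'+1}=O(\sqrt D).$$
Thus $|a_{i,r}-b_{i,r}|\le C\sqrt D$. After at most $K$ enlargements of $U'$ we obtain (10).

Take $u=0$. A zero of $\operatorname{res}_U$ in $V_U$ satisfies $\langle a,La\rangle+c_1\sum_{j\notin U}\pi_ja_j^2=0$, so it is a constant state. Hence $E\le C\operatorname{res}_U^2$ on $V_U$. By (9) and (10), each $U$-sweep multiplies $E$ by at most $1-1/C$. This proves (7).

*Step 2: Contraction in case (D).* The matrix $A=(1-c_1)I-L$ is nonnegative and irreducible with positive diagonal, so $A^{K-1}>0$. With zero input, $a_{t+1}=Aa_t+c_1b_t$ is an averaging step. The convex hulls $I_t$ of the entries of $(a_t,b_t)$ are therefore nested. Moreover, each entry of $a_{t+K}$ is a convex combination that gives weight at least some $\delta_0>0$ to every entry of $(a_t,b_t)$.

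Consider $K+1$ consecutive $U$-sweeps starting at $r$, and suppose $|I_t|\ge|I_r|/2$ throughout. From time $r+K$ on, all entries of $a_t$ are at distance at least $\delta_0|I_r|/2$ from both ends of $I_r$. After the last sweep the same holds for $b_i$, $i\in U$. The other memories all equal $0$. So in every case $|I_t|$ shrinks by a fixed factor. Since $\operatorname{osc}X_{t+1}\le|I_t|$, (7) follows.

*Step 3: Proof of (a).* We show by induction on $|U|$ that $\operatorname{osc}X_t\le C$ if the initial state is zero, $\|u\|_\infty\le1$, and all refresh sets lie in $U$.

Cut time greedily into shortest $U$-sweeps and a last incomplete piece. By linearity, $X_t$ is the sum of the responses to the inputs of the separate pieces. If $U=\emptyset$, each piece is a single round. Otherwise, only a proper subset of $U$ refreshes before the final round of a piece, and the induction hypothesis applies up to that round.

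Either way, each response has oscillation at most $C$ at the end of its piece. It lies in $V_U$, so (7) damps it geometrically in the number of later sweeps. Summing completes the induction. Taking $U=[K]$ and adding the zero-input response gives (a).

*Step 4: Proof of (b).* In case (U), take $u=1$. The $\pi$-mean of $La+c_1(a-b)-\mathbf 1$ is $c_1(\bar a-\bar b)-1$, so $\operatorname{res}_{[K]}\ge1/C$ everywhere. By (10), every $[K]$-sweep of the clock has $D\ge1/C$. Now sum (9), using $E(\Theta_t)\le C$ and $\langle\mathbf 1,v_{t+1}\rangle=\bar\theta_{t+1}-\bar\theta_t$.

In case (D), each entry of $\theta_{t+1}$ exceeds the smallest entry of $(\theta_t,\mu_t)$ by at least $1$. This minimum never decreases, and it gains at least $1$ per $[K]$-sweep. With $\operatorname{osc}\Theta_t\le B$, (b) follows.

*Step 5: Proof of (c).* Let $e_t=\theta_t-\mu_t$ and $\tilde v_t=\theta_t-\theta_{t-1}-\nu\mathbf 1$. Then
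$$\tilde v_{t+1}=c_0\tilde v_t-L\theta_t-c_1e_t.\tag{11}$$
It suffices to show that $e_t\ne0$ for at most $C$ times in $[t',t'']$. Indeed, $e_t$ and $\tilde v_t$ are bounded, and averaging (11) then gives $\sum_t|\bar{\tilde v}_t|\le C$.

In case (U), take $\ell_0=\nu/2$. Either $e_{i,t+1}=0$, or $e_{i,t+1}=e_{i,t}+\tilde v_{i,t+1}+\nu<\nu/2$. In both cases $|e_{i,t+1}|\le|e_{i,t}+\tilde v_{i,t+1}|$. The computation behind (8), applied to (11), now shows that
$$\langle\theta_t,L\theta_t\rangle+c_1\|e_t\|^2+\beta\|\tilde v_t\|^2$$
falls by at least $(\beta-c_0)\|\tilde v_{t+1}\|^2$ in each round. So in all but $C$ rounds, every $\theta_i$ advances by at least $\nu/2$. In such a round $e_i$ either becomes $0$ or grows by at least $\nu/2$, and if it was $0$ it stays $0$. Since $|e_i|\le B$, every run of such rounds has $e=0$ after at most $C$ steps.

In case (D), the increments satisfy $v_1=\mathbf 1$ and $v_{t+1}=Av_t+c_1(\mu_t-\mu_{t-1})$. By induction, $v_t\ge0$, $e_t\ge0$ and $\mu_t\ge\mu_{t-1}$. Hence $0\le e_{i,t}<\ell_0$ on $(t',t'']$. We have $\theta_{t+1}=(I-L)\theta_t+\mathbf 1-c_1e_t$, and $I-L$ is a primitive stochastic matrix. So for some structural $\rho_1<1$,
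$$\|v_{t+1}-\mathbf 1\|_\infty\le C\ell_0+C\rho_1^{\,t-t'}.$$
Choose $\ell_0\le1/2$ small. After $C$ rounds all increments exceed $1/2$, and then every device refreshes in every round. ∎

**Theorem 1 (Consensus and veto).** Let $9(1+c_2)B^2G^2\alpha\le\tau$. Under any refresh rule, $\operatorname{osc}W_t\le3BG\alpha$ for all $t$. Under (3), for all $i,j,t$,
$$h_i(w_{j,t})\le\min_{r\le t}h_i(w_{j,r})+6BG^2\alpha .$$

*Proof.* By (1), $p^t_{ij}\ge q_{ij}e^{-G\operatorname{osc}W_t/\tau}$. So the two rows are within total variation distance $G\operatorname{osc}W_t/\tau$, and
$$\Big\|\sum_j(p^t_{ij}-q_{ij})w_{j,t}\Big\|\le G(\operatorname{osc}W_t)^2/\tau.\tag{12}$$
If the oscillation bound holds up to time $t$, the input (5) is at most $3G\alpha$ up to that time. Lemma 1(a) then gives the bound at $t+1$. Under (3) we have $h_i(m_{i,t})=\min_{r\le t}h_i(w_{i,r})$, and the last claim follows because $h_i$ is $G$-Lipschitz. ∎

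**Theorem 2 (All refresh rules follow the same path).** For sufficiently small $\alpha$, under any refresh rule and for all $i,t$,
$$\|w_{i,t}-x(s_t)\|\le C\varepsilon\,e^{Cs_t}.$$

*Proof.* We use a Poisson-equation corrector, as in averaging theory. Let $y(x)$ be the solution of $(Ly)_i=\nabla F(x)-\nabla f_i(x)$ with $\bar y=0$. It is bounded and Lipschitz in $x$. Define
$$\psi_i(\vartheta)=x(\alpha\vartheta)+\alpha y_i(x(\alpha\vartheta)).$$
Form $\hat W_t$ by applying $\psi_i$ to the three clock entries of device $i$. This operation commutes with refreshing, so $\hat W$ solves (4) for some input $\hat u$.

For $\vartheta-\bar\theta_t$ bounded,
$$\psi_i(\vartheta)=x(s_t)-\alpha(\vartheta-\bar\theta_t)\nabla F(x(s_t))+\alpha y_i(x(s_t))+O(\alpha^2).\tag{13}$$
This applies to all entries of $\Theta_t$ and $\Theta_{t+1}$. In (4), a constant state has input $0$, the clock has input $\mathbf 1$, and a static state $(y,y,y)$ has input $Ly$. Therefore
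$$\hat u_{i,t}=-\alpha\nabla f_i(x(s_t))+O(\alpha^2).$$

By (5), (12) and Theorem 1, the error $Z=W-\hat W$ solves (4) with input at most $C\alpha(\|Z_t\|_\infty+\varepsilon)$. Put
$$\zeta=\max_i\|\nabla f_i(x_0)-\nabla F(x_0)\|,\qquad M_t=\varepsilon+\max_{r\le t}\|Z_r\|_\infty.$$
The entries of $Z_0$ are $-\alpha y_i(x_0)$. So Lemma 1(a) gives a structural $B'$ with
$$\operatorname{osc}Z_t\le B'\alpha\zeta\rho^{n(t)}+C\alpha M_t.\tag{14}$$

For $t_k\le t\le t_{k+1}$, (6) and (14) yield $M_t\le M_{t_k}+C\alpha\rho^k+C\alpha M_t$. For small $\alpha$, iterating over $k$ gives $M_t\le C\varepsilon e^{C\alpha n(t)}$. By Lemma 1(b), $\alpha n(t)\le(s_t+B\alpha)/\delta$. Thus
$$M_t\le C\varepsilon e^{Cs_t},\tag{15}$$
and (13) completes the proof. ∎

It remains to find how far the clock runs under (3). Along the flow, the score of device $i$ improves at the rate
$$\phi_i(s)=\langle\nabla h_i(x(s)),\nabla F(x(s))\rangle=-\tfrac{d}{ds}h_i(x(s)).$$

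**Assumption 3 (First conflict).** There are $S\in(0,\infty)$, $\kappa>0$ and a device $k$ such that

- $\phi_i(s)\ge\kappa(S-s)$ on $[0,S]$ for every $i$;
- $\phi_k(s)\le-\kappa(s-S)$ on $[S,S+\kappa]$.

This holds if all $\phi_i(0)>0$, the function $\min_i\phi_i$ has a first zero $S$, and each $\phi_i$ that vanishes at $S$ has a negative derivative there.

**Theorem 3 (The swarm stops at the first conflict).** Let Assumption 3 hold and use rule (3). There are constants $n_0,\varepsilon_0,C$ such that, for $\varepsilon\le\varepsilon_0$ and $t^\circ=t_{n_0}\le\infty$,
$$\sup_{t\ge0}\ \max_i\ \big\|w_{i,t}-x\big(\min\{\nu\alpha(t-t^\circ)_+,\,S\}\big)\big\|\le C\varepsilon.\tag{16}$$
One may replace $t^\circ$ by $0$ in either of the following cases.

(i) All devices refresh in the first $n_0$ rounds, and (3) is used afterwards.

(ii) $\ell_0\phi_i(0)>6B'\zeta\|\nabla h_i(x_0)\|$ for every $i$.

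For $h_i=f_i$, condition (ii) holds once $\|\nabla F(x_0)\|$ exceeds a structural multiple of $\zeta$.

*Proof. Step 1: Comparing scores.* Let $r\le t$ satisfy $s_r\le S+1$ and $n(t)-n(r)\le J$ for a constant $J$. Let $z$ and $z'$ be entries of $W_r$ and $W_t$ that belong to device $i$, with corresponding clock entries $\vartheta$ and $\vartheta'$.

Apply (6) to $\Theta$ and to $Z$, and use (13)–(15). The corrector cancels, leaving
$$\|z'-z+\alpha(\vartheta'-\vartheta)\nabla F(x(s_r))\|\le3(J+1)B'\alpha\zeta\rho^{n(r)}+C\alpha\varepsilon .$$
Both points are within $C\varepsilon$ of $x(s_r)$, and $\|z'-z\|\le C\alpha$. Hence
$$\begin{aligned}&\big|h_i(z')-h_i(z)+\alpha(\vartheta'-\vartheta)\phi_i(s_r)\big|\\&\qquad\le3(J+1)B'\alpha\zeta\rho^{n(r)}\|\nabla h_i(x(s_r))\|+C\alpha\varepsilon.\end{aligned}\tag{17}$$
If $s_r\ge S/2$, then (6) gives $n(r)\ge S/(6B\alpha)-1$. In that case the whole right side of (17) is at most $C\alpha\varepsilon$.

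*Step 2: The clock cannot pass $S$.* Suppose $r$ is the first time with $s_r\ge S+C_1\varepsilon$, where $C_1$ is chosen below. Since $|s_r-s_{r-1}|\le B\alpha$, we have $s_r\le S+\min(\kappa,1)$ for small $\varepsilon$.

Suppose also that there is a first $t>r$ with $\bar\theta_t\ge\bar\theta_r+2B+1$. Then $\mu_{k,t}-\mu_{k,r}\ge1$, and Lemma 1(b) gives $n(t)-n(r)\le(4B+1)/\delta$. By (17),
$$h_k(m_{k,t})-h_k(m_{k,r})\ge(\kappa C_1-C)\alpha\varepsilon,$$
with $C$ independent of $C_1$. For large $C_1$ the right side is positive. This is impossible, because (3) never increases the score of a memory. Therefore $s_t\le S+C\varepsilon$ for all $t$.

*Step 3: The clock runs at full speed until $S$.* Let $t^*\le\infty$ be the first time with $s_t\ge S-C_2\varepsilon$. For $t\le t^\circ$, (6) gives $|s_t|\le3B(n_0+1)\alpha$. This proves (16) if $t^\circ=\infty$, by Theorem 2. Otherwise $t^\circ<t^*$ for small $\varepsilon$.

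Let $t^\circ\le t<t^*$, and suppose $\theta_{i,t+1}-\mu_{i,t}\ge\ell_0$. Apply (17) to $m_{i,t}$ and $w_{i,t+1}$ with $J=1$. Device $i$ refreshes provided that
$$\ell_0\phi_i(s_t)>6B'\zeta\rho^{n(t)}\|\nabla h_i(x(s_t))\|+C\varepsilon.\tag{18}$$
There are two ranges of $s_t$.

- If $s_t\le S/2$, then $\phi_i(s_t)\ge\kappa S/3$ for small $\alpha$, because $s_t\ge-B\alpha$ and $\phi_i$ is Lipschitz. So (18) holds for large $n_0$ and small $\varepsilon$.
- If $s_t>S/2$, the left side is at least $\ell_0\kappa C_2\varepsilon$ and the right side is at most $C\varepsilon$. So (18) holds for large $C_2$.

Lemma 1(c) now gives $|s_t-\nu\alpha(t-t^\circ)|\le C\alpha$ on $[t^\circ,t^*]$. In particular, $t^*$ is finite. For $t\ge t^*$, Lemma 1(b) gives $s_t\ge S-C\varepsilon$, and Step 2 gives $s_t\le S+C\varepsilon$. Altogether,
$$|s_t-\min\{\nu\alpha(t-t^\circ)_+,S\}|\le C\varepsilon\quad\text{for all }t,$$
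and Theorem 2 yields (16).

In case (i), Steps 2 and 3 use (3) only after round $n_0$. Here $t^\circ=n_0$, and dropping this shift costs $O(\alpha)$. In case (ii), inequality (18) also holds for $t<t^\circ$, where $s_t=O(\alpha)$. So Lemma 1(c) applies from time $0$. ∎

**Corollary 1 (Exact heterogeneity floor).** In Theorem 3, let $h_i=f_i$ and assume (i) or (ii). Put $g=\nabla F(x(S))$ and $\sigma^2=\sum_i\pi_i\|\nabla f_i(x(S))-g\|^2$. Then
$$\frac1T\sum_{t<T}\|\nabla F(w_{i,t})\|^2=\|g\|^2+O\Big(\varepsilon+\frac1{\alpha T}\Big),\qquad \|g\|^2\le\Big(\frac1{\pi_{\min}}-1\Big)\sigma^2 .$$
For every network and all coefficients allowed by Assumption 2, equality is attained with $g\ne0$.

*Proof.* The first formula follows from (16). The second is a weighted form of Samuelson's inequality [12]. Assume $g\neq0$ and let $d_i=\langle\nabla f_i(x(S))-g,\,g/\|g\|\rangle$. Then $\bar d=0$, and $\phi_k(S)=0$ gives $d_k=-\|g\|$. By Cauchy–Schwarz,
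$$\pi_k^2\|g\|^2=\Big(\sum_{i\ne k}\pi_id_i\Big)^2\le(1-\pi_k)\big(\sigma^2-\pi_k\|g\|^2\big).$$
This rearranges to $\|g\|^2\le(1/\pi_k-1)\sigma^2$. Section IV-A gives the equality case. ∎

**Remark.** Conflicts are hard to avoid. Let $h_i=f_i$, and suppose a nonconstant flow converges to $x^\star$ with no $\phi_i$ ever negative. Then $f_i(x(s))\ge f_i(x^\star)$ for all $i$ and $s$. So any limiting direction $e$ of $x(s)-x^\star$ has $\langle\nabla f_i(x^\star),e\rangle\ge0$. These numbers average to zero, so $e$ must be orthogonal to every local gradient at $x^\star$.

The stop is easy to remove, however. Force every device to refresh at least once every $H$ rounds, so that $s_t\ge\alpha(\delta\lfloor t/H\rfloor-B)$ by Lemma 1(b). By Theorem 2, the swarm then comes within $O(\varepsilon)$ of any prescribed point $x(s)$, $s\ge0$, in $O(H/\alpha)$ rounds.

These results concern small steps on a fixed network. The constants may grow quickly with $K$ and $1/c_1$, and we have not optimized them. Theorem 3 also needs small gradient errors, whereas Theorem 1 does not.

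## IV. Worked Examples

### A. Mean Estimation

Let $f_i=h_i=\frac12\|w-z_i\|^2$. To meet Assumption 1, extend each loss with linear growth outside a large ball. Start from $x_0=\bar z+De$ with $\|e\|=1$. Then $x(s)=\bar z+D\exp(-s)e$, and
$$\phi_i(s)=D\exp(-s)\big(D\exp(-s)-\langle z_i-\bar z,e\rangle\big).$$
Suppose $d=\max_i\langle z_i-\bar z,e\rangle>0$. For large $D$, Assumption 3 and condition (ii) hold with $S=\log(D/d)$. The swarm ends within $O(\varepsilon)$ of
$$\bar z+e\,\max_i\langle z_i-\bar z,e\rangle .$$
Thus it halts on the first supporting hyperplane of the convex hull of the local optima.

Now take $N=1$ and $x_0$ large. Let $z_k=1$ for a device with $\pi_k=\pi_{\min}$, and $z_i=0$ for all others. The minimizer of $F$ is $\pi_{\min}$, but all devices end near $1$, the optimum of the least influential device. Here $\|g\|^2=(1-\pi_{\min})^2$ and $\sigma^2=\pi_{\min}(1-\pi_{\min})$, which is equality in Corollary 1.

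Bounded noise does not rescue this run. Steps have length $O(\alpha)$, so a model can fall below $1$ only after visiting a point where $f_k=O(\alpha^2)$. Theorem 1 then keeps it above $1-C\sqrt\alpha$ forever.

### B. A Swarm That Never Starts

The alternative $t^\circ=\infty$ in Theorem 3 does occur. Take a path of four devices with uniform weights on closed neighborhoods. Let $c_0=c_2=0$, $c_1=1/6$, $\tau=\infty$ and $\xi=0$. Near $x_0\in\mathbb R^2$, let $f_i=h_i$ be linear with
$$-\nabla f_i=(1/4,d_i),\qquad (d_1,d_2,d_3,d_4)=(3,-1,1,-3).$$
Then $\phi_i(0)=1/16$ for every $i$, so there is no initial conflict.

All devices refresh in round 1. In round 2, devices 1 and 2 both move by $\alpha(1/4,1)$, and devices 4 and 3 mirror them. As long as only the end devices refresh, the velocities $(a,b)$ of devices 1 and 2 evolve by
$$(a,b)\mapsto\Big(\frac{a+b}2,\ \frac a3+\frac b2\Big)\quad\text{and}\quad(a,b)\mapsto\Big(\frac{a+b}2,\ \frac a3-\frac b6\Big)$$
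in the first and second coordinates, respectively.

The first map preserves positivity and lowers $2a+3b$ by $b/2$. So device 2 moves at most $5\alpha/2$ in the first coordinate after round 1. The second map preserves $0<b\le a$, so its displacement in the second coordinate stays at least $\alpha$.

Consequently, device 1 improves in every round, while the loss of device 2 stays at least $\alpha-5\alpha/8>0$ above its record. The refresh pattern therefore persists, and the swarm remains within $O(\alpha)$ of $x_0$.

## V. Conclusion

A privately scored historical best acts as an early-stopping rule that any single device can trigger. For small steps, the memory leaves the optimization path unchanged and decides where it ends: after start-up, at the first conflict between the global gradient and a local score. The resulting error floor is attained on every admissible network, and expiring the memories removes the stop. Where the swarm ends under gradient noise of constant size remains open.
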